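# A Sharp Budget for Data Cleansing in Langevin-Trained Wasserstein GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data cleansing for generative adversarial networks (GANs) scores each training instance separately and then removes many instances together. Existing guarantees do not justify this procedure. They concern a single instance, and they grow exponentially with training time unless the game is strongly monotone. We determine how many instances can be removed reliably in the following setting. The discriminator is optimal among all 1-Lipschitz functions, the generator follows continuous-time Langevin dynamics from a suitable random start, and performance is the expectation of a bounded metric. The dataset is arbitrary, and neither convexity nor convergence is assumed. The generator is a Lipschitz map on a bounded latent space. For the Wasserstein loss, it must also satisfy a curvature bound that allows ReLU networks and produce distributions of dimension at least $s>1$, uniformly in its parameters. At any fixed temperature, we prove that the effect of removing any $k=o(N^{1-1/s})$ of the $N$ instances is the sum of their scores up to $o(k/N)$, uniformly in training time. Removal by score is then optimal up to the same error. This budget is sharp for every integer $s\ge2$: in an explicit example, cleansing improves the Fréchet distance below the budget and worsens it above, even with exact leave-one-out scores. For the original GAN loss, every $k=o(N)$ is admissible.

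## I. Introduction

Influence estimation predicts how a model would change if a training instance were absent [2], [3]. Terashita, Ohashi, and Hara [1] developed it for GANs [4], where the data reach the generator only through the discriminator. They ranked instances by estimated influence on an evaluation metric and retrained without the most harmful ones. In their experiments, moderate removal improved the generator and very heavy removal damaged it.

Two gaps separate this procedure from its theory. (i) The error bound in [1] is exponential in training time unless training stays in a strongly monotone region. Neural generators are not known to have this property. (ii) The bound concerns one instance, while cleansing removes thousands and treats their effects as additive. Additivity is particularly doubtful for the Wasserstein GAN [5]. Its objective is linear in the discriminator, so a small change in the data could select a very different discriminator.

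We close both gaps for Langevin training against an optimal Lipschitz discriminator. For (i), we differentiate the law of the trained generator instead of its trajectory. This law depends analytically on the *values* of the objective, with bounds that do not involve training time. For (ii), we show that the finiteness of the dataset stabilizes the Wasserstein discriminator. The effect has strength $N^{-1/s}$, where $s$ is the dimension of the generated distribution, and it withstands the removal of a comparable fraction of the data.

Under the assumptions of Section II, we obtain the following results.

- The optimal Wasserstein discriminator changes by $o(1)$ when $o(N^{1-1/s})$ instances are removed from any dataset. The generated distribution may be singular, and the ambient dimension does not enter (Theorem 1).
- The expected metric after Langevin training has a Taylor expansion in the supremum norm of the change in the objective. The expansion is uniform in time and requires no convexity or mixing (Theorem 2).
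- At fixed temperature, influences are additive and removal by score is optimal, both up to $o(k/N)$. This holds for $k=o(N^{1-1/s})$ with the Wasserstein loss and for $k=o(N)$ with the original loss (Theorem 3 and Corollary 1).
- For every integer $s\ge2$, there is a Wasserstein GAN in which the effect of cleansing changes sign at the scale $N^{1-1/s}$. Above that scale, no additive scores are accurate (Theorem 4).

## Notation

We write $|\cdot|$ for the Euclidean norm, cardinality, or Lebesgue measure, and $\|\cdot\|_\infty$ for the supremum norm. The oscillation of a function or vector is $\operatorname{osc}u=\sup u-\inf u$. The 1-Wasserstein distance is $W_1$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the quantities $d_z$, $s$, and $\lambda$ introduced below.

## II. Preliminaries

### A. Generator and Data

The latent variable $z$ has a density $\rho$ on $Z=[0,1]^{d_z}$, for example a uniform or truncated normal density. The generator $G(\varphi,z)\in\mathbb R^{d_x}$ is continuous, and its parameter $\varphi$ ranges over an open set $\Phi\subset\mathbb R^{d_\varphi}$. Let $Q_\varphi$ be the law of $G(\varphi,z)$. The training instances $x_1,\dots,x_N$ are fixed, and $P$ is their empirical distribution.

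**Assumption 1.** There is $\lambda\ge1$ such that $\rho\ge1/\lambda$, every $G(\varphi,\cdot)$ is $\lambda$-Lipschitz on a neighborhood of $Z$, and all training instances and generated samples lie in a convex set of diameter at most $\lambda$.

The next assumption is used only for the Wasserstein loss.

**Assumption 2.** There is $s\in(1,d_z]$ such that the following hold for every $\varphi\in\Phi$.

(a) Every ball of radius $r$ has $Q_\varphi$-measure at most $\lambda r^s$.

(b) On the neighborhood in Assumption 1, the distributional Laplacian $\Delta_zG(\varphi,\cdot)$ is a vector measure. Its total variation on any cube of side $r\le1$ is at most $\lambda r^{d_z-1}$.

Part (b) holds for generators with bounded second derivatives. It also holds for a ReLU network with bounded weights, whose Jacobian has bounded jumps across boundedly many hyperplanes. In both cases, (a) holds with $s=d_z$ if the smallest singular value of $\partial_zG$ is bounded away from zero. Neither part requires $Q_\varphi$ to fit the data.

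### B. Minimax Problem

For a distribution $P'$ on the training instances, the generator's objective is

$$
W(P',\varphi)=\max_{\operatorname{Lip}(D)\le1}\Big\{\int f(D)\,dP'+\int g(D)\,dQ_\varphi\Big\}. \tag{1}
$$

The *Wasserstein loss* has $f(a)=a$ and $g(a)=-a$, so that $W(P',\varphi)=W_1(P',Q_\varphi)$. The *original loss* has $f(a)=-\log(1+e^{-a})$ and $g(a)=f(-a)$.

Since $f$ is increasing, a maximizer remains optimal when it is replaced by its largest 1-Lipschitz extension from $G(\varphi,Z)$. We always use this version, which satisfies

$$
D(x)=\min_{z\in Z}\big\{D(G(\varphi,z))+|x-G(\varphi,z)|\big\}. \tag{2}
$$

For a set $S$ of indices, let $P_S$ and $P_{-S}$ be the empirical distributions of the instances inside and outside $S$. We abbreviate $W=W(P,\cdot)$ and $W_{-S}=W(P_{-S},\cdot)$. Unlike [1], we renormalize after removal, because the Wasserstein objective would otherwise be infinite.

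### C. Langevin Training

Fix a temperature $\tau\in(0,1]$ and a continuous regularizer $R$ with $e^{-R/\tau}$ integrable on $\Phi$. The generator follows

$$
d\varphi_t=-\nabla(W+R)(\varphi_t)\,dt+\sqrt{2\tau}\,dB_t,\qquad \varphi_0\sim\mu, \tag{3}
$$

with reflection at the boundary of $\Phi$. The distribution $\pi\propto e^{-(W+R)/\tau}$ is stationary. Counterfactual training uses $W_{-S}$ in place of $W$ and the same initial law $\mu$.

We interpret (3) in the standard weak sense [23], which does not require $W$ to be differentiable. Let $\mathcal H$ consist of the functions in $L^2(\pi)$ whose weak gradient is in $L^2(\pi)$. For a bounded measurable $U:\Phi\to\mathbb R$, the Dirichlet form $\tau\int|\nabla y|^2e^{-U}d\pi$ on $\mathcal H$ generates a symmetric Markov semigroup $\mathsf T^U_t$ on $L^2(e^{-U}\pi)$. This semigroup describes training with the objective $W+\tau U$.

**Assumption 3.** The initial law satisfies $d\mu/d\pi\le e^H$ for some $H\ge0$.

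Training enters our bounds only through

$$
b=(1+H)/\tau .
$$

Three initializations are of interest.

1. *Retraining from scratch.* If $\mu\propto e^{-R/\tau}$, we may take $H=\operatorname{osc}(W)/\tau$, so $b\le C/\tau^2$. For weight decay, this is a normal initialization restricted to $\Phi$.
2. *Retraining from a checkpoint.* The law of that run at any later time satisfies the same bound, because a Markov semigroup does not increase the supremum norm. This corresponds to the one-epoch retraining of [1].
3. *Retraining from equilibrium.* If $\mu=\pi$, then $b=1/\tau$.

## III. Influence on the Discriminator

This section bounds the change in the optimal discriminator caused by reweighting the data. Put

$$
\alpha=d_z-1+d_z/s,
$$

which equals $d_z$ when $s=d_z$.

**Theorem 1.** *Suppose that Assumption 1 holds, and fix $\varphi\in\Phi$. Let $m$ and $m'$ be probability vectors on the instances, with $\varepsilon=\frac12\sum_i|m_i-m_i'|$. Let $D$ and $D'$ be corresponding optimal discriminators of the form (2).*

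*(a) For the Wasserstein loss, under Assumption 2,*

$$
\operatorname{osc}(D-D')\le C\big(N^{1/s}\varepsilon\big)^{1/\alpha}.
$$

*(b) For the original loss,*

$$
\|D-D'\|_\infty\le C\varepsilon^{1/(d_z+1)}.
$$

Part (b) is a short consequence of the strict concavity of $g$. Part (a) has no such source of stability, and it has no analogue for a continuous data distribution: if that distribution equals $Q_\varphi$, every discriminator is optimal.

For finite data, $-D$ agrees on the generated samples with a minimum of $N$ cones. Changing their heights moves mass across the ridges where the cones meet. The total bending along these ridges is $O(N^{1/s})$. The proof turns this bound into a lower bound on the mass that must move.

Taking $\varepsilon=0$ shows that the optimal discriminator is unique, up to a constant for the Wasserstein loss. Let $D_\varphi$ be the optimal discriminator for $P$. The centered discriminator output

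$$
\ell_j(\varphi)=f(D_\varphi(x_j))-\frac1N\sum_{i=1}^Nf(D_\varphi(x_i))
$$

is therefore well defined, and $|\ell_j|\le\lambda$.

## IV. Estimating Influence on GAN Evaluation Metrics

This section defines the influence of a set of instances, introduces an additive estimator, and gives its error and its computation.

### A. Influence of a Set of Instances

Let $E:\Phi\to[-1,1]$ be a measurable evaluation metric. Smaller values are better, as for the Fréchet inception distance. We do not require $E$ to be differentiable. For a training time $T>0$, define

$$
F(U)=\int\mathsf T^U_TE\,d\mu .
$$

This is the expected metric after training with the objective $W+\tau U$.

**Definition 1.** The *influence of $S$* is

$$
\Delta E_{-S}=F\big((W_{-S}-W)/\tau\big)-F(0).
$$

The set $S$ is *harmful* if $\Delta E_{-S}<0$.

### B. Influence Estimator

Our estimator rests on the following property of Langevin training. Its proof does not use the form of $W$, so it applies to any bounded objective.

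**Theorem 2.** *Under Assumption 3, $F$ is Fréchet differentiable on the bounded measurable functions. Let $F'$ be its derivative at zero. For every $T>0$ and every bounded measurable $U$,*

$$
|F'(U)|+|F(U)-F(0)|\le C_0(1+H)\|U\|_\infty ,
$$

$$
|F(U)-F(0)-F'(U)|\le C_0(1+H)^2\|U\|_\infty^2 ,
$$

*where $C_0$ is an absolute constant.*

We define the *score* of the $j$-th instance as

$$
I_j=-\frac{F'(\ell_j)}{\tau N}, \tag{4}
$$

and estimate $\Delta E_{-S}$ by $\sum_{j\in S}I_j$.

### C. Estimation Errors

Let

$$
\omega(k)=\begin{cases}\big(k/N^{1-1/s}\big)^{1/\alpha}&\text{for the Wasserstein loss},\\[2pt] (k/N)^{1/(d_z+1)}&\text{for the original loss}.\end{cases}
$$

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold, together with Assumption 2 for the Wasserstein loss. For every $T>0$ and every $S$ with $k=|S|\le N/2$,*

$$
\Big|\Delta E_{-S}-\sum_{j\in S}I_j\Big|\le C\,\frac{bk}{N}\Big(\omega(k)+\frac{bk}{N}\Big). \tag{5}
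$$

*Moreover, $|\Delta E_{-S}|\le Cbk/N$, $|I_j|\le Cb/N$, and*

$$
|I_i-I_j|\le Cb\,|x_i-x_j|/N. \tag{6}
$$

For bounded $b$, the error in (5) is $o(k/N)$ whenever $\omega(k)\to0$. The bound holds for all sets simultaneously, including sets chosen from the scores. Given $\lambda$ and $b$, it is independent of $T$, $d_x$, and $d_\varphi$.

Inequality (6) says that similar instances are similarly harmful. This is consistent with the observation in [1] that harmful images share visual patterns.

### D. Algorithms

The scores can be computed without differentiating through training.

**Proposition 1.** *Work under the assumptions of Theorem 3, and let $\xi,\delta\in(0,1)$. Each of the following procedures gives estimates with $\max_j|\hat I_j-I_j|\le C\xi b/N$, with probability at least $1-\delta$.*

*(a) If $\mu=\pi$, then*

$$
I_j=\frac1{2\tau N}\,\mathbb E\Big[\big(\ell_j(\varphi_T)-\ell_j(\varphi_0)\big)\big(E(\varphi_T)-E(\varphi_0)\big)\Big]. \tag{7}
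$$

*It suffices to average (7) over $\lceil\xi^{-2}\log(2N/\delta)\rceil$ independent runs on the full dataset.*

*(b) For general $\mu$, choose $n_\xi$ instances that form a $\xi$-net of the dataset, and put $\eta=\xi/(\lambda b)$. Estimate the expected metric under $W$, and under $W-\eta\ell_j$ for each $j$ in the net, using $\lceil\xi^{-4}\log(4n_\xi/\delta)\rceil$ runs for each objective. Divide each change in the metric by $\eta N$, and give every instance the estimate of its nearest net point.*

Procedure (a) uses only discriminator outputs and metric values at two checkpoints per run. It marks an instance as harmful when the discriminator's output at that instance tends to fall as the metric worsens. A low output suggests that the generator overproduces similar samples. Thus (7) gives a mechanism for the finding in [1] that harmful instances lie in oversampled regions.

## V. Related Work

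This section compares our results with the three lines of work on which they build.

### A. Influence Estimation

The estimators of [1] extend those of Koh and Liang [2] and Hara et al. [3]. They predict one deterministic trajectory with a parametric discriminator. We predict an expectation with an optimal discriminator, so Theorem 3 does not bound the error of their estimators.

Guarantees for removing groups are known for smooth problems with a nondegenerate Hessian [6], [7], and additivity can fail even in linear regression [8]. Mlodozeniec et al. [9] study influence on the distribution of training outcomes. Formula (7) is an instance of the classical fluctuation–dissipation relation [11], whose long-time limit is the covariance formula of Bayesian sensitivity analysis [10]. Our contribution is to show that such scores predict the removal of whole sets, despite the inner maximization, and to find the set size at which they stop doing so.

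### B. Stability of Optimal Transport

The Wasserstein discriminator is a Kantorovich potential. Quantitative stability of potentials is known for the quadratic cost [12], for power costs with exponent greater than one [14], and for semi-discrete problems with regular twisted costs [13]. These results do not cover the distance cost with a singular source. Feng [16] uses a random walk on the transport cells to study fluctuations of the quadratic cost for random points on a torus. Bernton et al. [17] analyze minimum Wasserstein estimators and derive their limit law in one dimension.

Smoothing a minimum by log-sum-exp and differentiating in the weights is an established device [14], [15]. We combine it with an integration of the Laplacian over the latent space.

### C. Stability of Langevin Dynamics

For nonconvex objectives, the stability bounds of Mou et al. [19] grow with training time. The time-uniform bounds in [18], [20] use log-Sobolev constants that are exponential in $1/\tau$. Harel et al. [21] avoid both dependences for the generalization gap, starting from the regularizer's Gibbs distribution as we do. Their bound does not compare the outcomes of two trainings.

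Theorem 2 makes this comparison, to second order and with polynomial dependence on $1/\tau$. Its proof combines Kato's holomorphic families of forms [22] with Hadamard's three-lines theorem.

## VI. Data Cleansing

Given estimates $\hat I_j$ and a budget $k$, let $\hat S_k$ minimize $\sum_{j\in S}\hat I_j$ over $|S|\le k$. It consists of the instances with the most negative estimates, as in [1].

### A. Within the Budget

**Corollary 1.** *Under the assumptions of Theorem 3, suppose that $\max_j|\hat I_j-I_j|\le\xi b/N$. For every $T>0$ and $k\le N/2$,*

$$
\Delta E_{-\hat S_k}\le\min_{|S|\le k}\Delta E_{-S}+C\,\frac{bk}N\Big(\omega(k)+\frac{bk}N+\xi\Big).
$$

Up to this error, sorting $N$ numbers does as well as retraining after every possible removal of at most $k$ instances. By (5), the exact leave-one-out values $\hat I_j=\Delta E_{-\{j\}}$ qualify with $\xi=C(\omega(1)+b/N)$.

### B. Beyond the Budget

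Fix an integer $d\ge2$ and identify $Z=[0,1]^d$ with $Z\times\{0\}\subset\mathbb R^{d+1}$. The training instances are the centers of the $N=n^d$ cells of the regular grid on $Z$. Let $z$ be uniform, and take

$$
G(\varphi,z)=z+\varphi_+v,\qquad v=\Big(\tfrac12,0,\dots,0,\tfrac{\sqrt3}2\Big),\qquad E(\varphi)=\varphi_+^2, \tag{8}
$$

where $\varphi_+=\max(\varphi,0)$ and $\Phi=(-1,1)$. The metric $E$ is the squared Fréchet distance between $Q_\varphi$ and the uniform distribution on $Z$. We use the Wasserstein loss with $R=0$ and $\mu=\pi$. All assumptions hold with $s=d_z=d$ and $H=0$.

**Theorem 4.** *In this example, fix $\tau\in(0,1]$ and $T>0$, and let $N\to\infty$. Suppose that $\max_j|\hat I_j-I_j|=o(1/N)$, as holds for the exact leave-one-out values. There are numbers $c_N$, bounded away from zero and infinity, with the following properties.*

*(a) If $1\le k=o(N^{1-1/d})$, then*

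$$
\Delta E_{-\hat S_k}=-(c_N+o(1))\,k/N.
$$

*(b) If $k/N^{1-1/d}\to\infty$ and $k=o(N)$, then*

$$
\Delta E_{-\hat S_k}\ge(c_N-o(1))\,k/N.
$$

*(c) In the regime of (b), all real numbers $a_1,\dots,a_N$ satisfy*

$$
\max_{|S|=k}\Big|\Delta E_{-S}-\sum_{j\in S}a_j\Big|\ge\Big(\frac{c_N}2-o(1)\Big)\frac kN .
$$

Above the budget, the damage is asymptotically at least as large as the predicted benefit, although only a vanishing fraction of the data is removed. By (c), no better estimator of individual influences can restore additivity.

## VII. Current Limitations and Future Directions

Our model uses an exactly optimal discriminator, an exact expectation over the latent variable, and continuous-time isotropic noise. It does not cover the simultaneous gradient descent of [1]. The proof of Theorem 2 uses reversibility, which that dynamics lacks. Our conclusions also concern the expected metric and not an individual run.

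Assumption 2 must hold throughout $\Phi$, so parameters at which the generator collapses are excluded. The exponents in $\omega$ are of order $1/d_z$, and the bounds are numerically informative only for very large $N$ when $d_z$ is large. Large models may also require a small temperature, which increases $b$. Finally, Theorem 4 establishes sharpness in the worst case for integer $s$. Particular datasets may permit larger budgets.

## VIII. Conclusion

We analyzed data cleansing for Langevin-trained generators with optimal Lipschitz discriminators. Under our regularity assumptions and at fixed temperature, influence scores are additive and select a near-optimal set, uniformly in training time. For the Wasserstein loss this holds for $o(N^{1-1/s})$ removals, and beyond that scale the effect of cleansing can reverse. For the original loss it holds for any vanishing fraction of the data.

## References

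[1] N. Terashita, H. Ohashi, and S. Hara, "Data cleansing for GANs," *IEEE Trans. Neural Netw. Learn. Syst.*, 2025, arXiv:2504.00603.

[2] P. W. Koh and P. Liang, "Understanding black-box predictions via influence functions," *ICML*, 2017.

[3] S. Hara, A. Nitanda, and T. Maehara, "Data cleansing for models trained with SGD," *NeurIPS*, 2019.

[4] I. Goodfellow et al., "Generative adversarial nets," *NeurIPS*, 2014.

[5] M. Arjovsky, S. Chintala, and L. Bottou, "Wasserstein generative adversarial networks," *ICML*, 2017.

[6] R. Giordano, W. Stephenson, R. Liu, M. I. Jordan, and T. Broderick, "A Swiss army infinitesimal jackknife," *AISTATS*, 2019.

[7] P. W. Koh, K.-S. Ang, H. Teo, and P. Liang, "On the accuracy of influence functions for measuring group effects," *NeurIPS*, 2019.

[8] Y. Hu, P. Hu, H. Zhao, and J. W. Ma, "Most influential subset selection: Challenges, promises, and beyond," *NeurIPS*, 2024.

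[9] B. Mlodozeniec et al., "Distributional training data attribution," arXiv preprint, 2025.

[10] R. Giordano, T. Broderick, and M. I. Jordan, "Covariances, robustness, and variational Bayes," *JMLR*, 2018.

[11] R. Kubo, "The fluctuation-dissipation theorem," *Rep. Prog. Phys.*, 1966.

[12] A. Delalande and Q. Mérigot, "Quantitative stability of optimal transport maps under variations of the target measure," arXiv:2103.05934.

[13] M. Bansil and J. Kitagawa, "Quantitative stability in the geometry of semi-discrete optimal transport," arXiv:2002.02022.

[14] O. Mischler and D. Trevisan, "Quantitative stability in optimal transport for general power costs," arXiv preprint, 2024.

[15] A. Delalande, "Nearly tight convergence bounds for semi-discrete entropic optimal transport," arXiv:2110.12678.

[16] S. Feng, "Fluctuations of the quadratic matching cost on the flat torus: dimensions five and higher," arXiv:2610.14304.

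[17] E. Bernton, P. E. Jacob, M. Gerber, and C. P. Robert, "On parameter estimation with the Wasserstein distance," arXiv:1701.05146.

[18] M. Raginsky, A. Rakhlin, and M. Telgarsky, "Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis," *COLT*, 2017.

[19] W. Mou, L. Wang, X. Zhai, and K. Zheng, "Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints," *COLT*, 2018.

[20] J. Li, X. Luo, and M. Qiao, "On generalization error bounds of noisy gradient methods for non-convex learning," *ICLR*, 2020.

[21] I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry, "Temperature is all you need for generalization in Langevin dynamics and other Markov processes," arXiv preprint, 2025.

[22] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1966.

[23] M. Fukushima, Y. Oshima, and M. Takeda, *Dirichlet Forms and Symmetric Markov Processes*. De Gruyter, 1994.

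## Appendix: Theoretical Results

### A. Proof of Theorem 1

We fix $\varphi$ and omit it from the notation. We begin with an inequality for minima of cones.

**Lemma 1.** *Under Assumptions 1 and 2, let $w,h\in\mathbb R^N$, and define*

$$
u_t(z)=\min_i\{w_i+th_i+|G(z)-x_i|\},\qquad A=\int_Z(2u_{1/2}-u_0-u_1)\,\rho\,dz .
$$

*For every $r\in\{1,\frac12,\frac14,\dots\}$,*

$$
\operatorname{osc}_Z(u_{3/4}-u_{1/4})\le Cr+C\big(AN^{1/s}r^{1-\alpha}\big)^{1/2}.
$$

*Proof.* **Smoothing.** For small $\sigma>0$, let $\tilde G$ be a mollification of $G$ at radius $\sigma$. It is $\lambda$-Lipschitz on $Z$ and satisfies $|\tilde G-G|\le\lambda\sigma$. By Assumption 2(b), $\int_B|\Delta\tilde G|\le\lambda r^{d_z-1}$ for every cube $B\subset Z$ of side $r$. Put

$$
c_i=\big(|\tilde G-x_i|^2+\sigma^2\big)^{1/2},\qquad \tilde u_t=-\sigma\log\sum_ie^{-(w_i+th_i+c_i)/\sigma}.
$$

Then $\tilde u_t\to u_t$ uniformly as $\sigma\to0$.

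Let $\langle\cdot\rangle$ denote the average over $i$ with weights proportional to $e^{-(w_i+th_i+c_i)/\sigma}$. Define $\Theta=\sigma^{-1}\langle|\nabla c-\langle\nabla c\rangle|^2\rangle$. Direct differentiation gives

$$
\nabla\tilde u_t=\langle\nabla c\rangle,\qquad \Delta\tilde u_t=\langle\Delta c\rangle-\Theta,\qquad -\partial_t^2\tilde u_t=\sigma^{-1}\langle(h-\langle h\rangle)^2\rangle,
$$

$$
\partial_t\nabla\tilde u_t=-\sigma^{-1}\big\langle(h-\langle h\rangle)(\nabla c-\langle\nabla c\rangle)\big\rangle .
$$

By the Cauchy–Schwarz inequality,

$$
|\partial_t\nabla\tilde u_t|^2\le(-\partial_t^2\tilde u_t)\,\Theta. \tag{9}
$$

**The first factor of (9).** Integration by parts gives

$$
\int_0^1\min(t,1-t)(-\partial_t^2\tilde u_t)\,dt=2\tilde u_{1/2}-\tilde u_0-\tilde u_1 .
$$

The integrand is nonnegative and $\rho\ge1/\lambda$. Hence, as $\sigma\to0$,

$$
\int_{1/4}^{3/4}\!\int_Z(-\partial_t^2\tilde u_t)\,dz\,dt\le4\lambda A+o(1). \tag{10}
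$$

**The second factor of (9).** Let $\gamma(z)=\min_i|G(z)-x_i|$. For every $i$, we have $\gamma\le|\tilde G-x_i|+\lambda\sigma\le(1+\lambda)c_i$. The chain rule therefore gives

$$
\Delta c_i\le|\Delta\tilde G|+\frac{d_z\lambda^2}{c_i}\le|\Delta\tilde G|+\frac C\gamma .
$$

Assumption 2(a) and a union bound give $|\{z\in Z:\gamma(z)<a\}|\le\lambda^2Na^s$. Since $s>1$, every cube $B\subset Z$ satisfies

$$
\int_B\frac{dz}{\gamma}\le\int_0^\infty\min\big(|B|,\lambda^2Ny^{-s}\big)\,dy\le CN^{1/s}|B|^{1-1/s}.
$$

If $B$ has side $r$, the divergence theorem and $|\nabla\tilde u_t|\le\lambda$ give $|\int_B\Delta\tilde u_t|\le Cr^{d_z-1}$. Using $\Theta=\langle\Delta c\rangle-\Delta\tilde u_t$ and $s\le d_z$, we obtain

$$
\int_B\Theta\,dz\le Cr^{d_z-1}+CN^{1/s}r^{d_z-d_z/s}\le CN^{1/s}r^{d_z-d_z/s}. \tag{11}
$$

**Summing over scales.** By (9)–(11) and the Cauchy–Schwarz inequality on $[\frac14,\frac34]\times B$,

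$$
\int_B|\nabla(\tilde u_{3/4}-\tilde u_{1/4})|\le C\big((A+o(1))N^{1/s}r^{d_z-d_z/s}\big)^{1/2}.
$$

Let $V=u_{3/4}-u_{1/4}$, and let $V_B$ be its average on $B$. Apply the $L^1$ Poincaré inequality on $B$ and let $\sigma\to0$. This yields

$$
\frac1{|B|}\int_B|V-V_B|\le C\big(AN^{1/s}r^{1-\alpha}\big)^{1/2}. \tag{12}
$$

Given $z\in Z$, take nested dyadic cubes containing $z$, from $Z$ down to a cube $B$ of side $r$. The difference between two consecutive averages is at most $2^{d_z}$ times (12) for the larger cube. Since $\alpha>1$, these bounds form a geometric series dominated by the smallest scale. Thus $|V_B-V_Z|\le C(AN^{1/s}r^{1-\alpha})^{1/2}$. Finally, $|V(z)-V_B|\le Cr$ because $V$ is $2\lambda$-Lipschitz. ∎

*Proof of Theorem 1.* By (2), every value of $D-D'$ lies between the minimum and the maximum of $(D-D')\circ G$ on $Z$. The oscillation and the supremum norm may therefore be computed on $G(Z)$.

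(a) Let $M=\operatorname{osc}(D-D')$, so that $M\le2\lambda$. We may assume $M>0$. Put $w_i=-D(x_i)$ and $h_i=D(x_i)-D'(x_i)$, and define $u_t$ as in Lemma 1. Then $\operatorname{osc}h\le M$.

The function $-\min_i\{w_i+|\cdot-x_i|\}$ is 1-Lipschitz, equals $D$ at every instance, and is at most $D$ everywhere. By optimality it equals $D$ almost everywhere under $Q$, and hence on $G(Z)$ by continuity. The same argument applies to $D'$. Thus

$$
u_0=-D\circ G,\qquad u_1=-D'\circ G.
$$

The function $-\min_i\{w_i+h_i/2+|\cdot-x_i|\}$ is also 1-Lipschitz, and its value at $x_i$ is at least $-w_i-h_i/2$. Comparing it with $D$ in (1) for the weights $m$, and with $D'$ for the weights $m'$, gives

$$
\int(u_{1/2}-u_0)\rho\le\tfrac12\sum_im_ih_i,\qquad \int(u_{1/2}-u_1)\rho\le-\tfrac12\sum_im_i'h_i .
$$

Adding these inequalities gives $A\le\frac12\varepsilon\operatorname{osc}h\le\frac12\varepsilon M$.

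Both $u_{1/4}-u_0$ and $u_1-u_{3/4}$ take values in $[\frac14\min h,\frac14\max h]$. Since $\operatorname{osc}(u_1-u_0)=M$, we have $\operatorname{osc}(u_{3/4}-u_{1/4})\ge M/2$. Lemma 1 now gives

$$
M\le Cr+C\big(\varepsilon MN^{1/s}r^{1-\alpha}\big)^{1/2}.
$$

Choose a dyadic $r\in(cM,2cM]$, with $c$ so small that $r\le1$ and the first term is at most $M/2$. Squaring gives $M^\alpha\le C\varepsilon N^{1/s}$.

(b) Optimality under constant shifts gives $\sum_im_if'(D(x_i))+\int g'(D)\,dQ=0$. If $D$ were positive throughout the convex set of Assumption 1, then $f'(D)<\frac12$ and $g'(D)<-\frac12$ there, which contradicts this identity. Similarly, $D$ cannot be negative throughout. Hence $D$ vanishes somewhere in that set and $|D|\le\lambda$ on it. The same holds for $D'$.

Let $M=\|D-D'\|_\infty\le2\lambda$. On $[-\lambda,\lambda]$, the function $g$ is strongly concave and $f$ is concave and 1-Lipschitz. Adding the optimality inequalities for $D$ and $D'$ gives

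$$
c\int(D-D')^2\,dQ\le\sum_i(m_i-m_i')\big[f(D(x_i))-f(D'(x_i))\big]\le2\varepsilon M.
$$

The function $|D-D'|\circ G$ is $2\lambda$-Lipschitz and attains $M$ on $Z$. It is therefore at least $M/2$ on a subset of $Z$ of volume at least $cM^{d_z}$. It follows that $M^{d_z+2}\le C\varepsilon M$. ∎

We also note that $\ell_j$ is continuous, and hence measurable. Indeed, as $\varphi'\to\varphi$, the discriminators $D_{\varphi'}$, normalized by a constant in the Wasserstein case, have locally uniform subsequential limits. Every limit is optimal at $\varphi$. Since $f$ is strictly increasing and every instance has positive weight, the limit agrees at the instances with its version (2). Uniqueness then identifies the limit of $\ell_j$.

### B. Proof of Theorem 2

In this subsection, $C$ denotes an absolute constant. We first allow the objective to be complex.

**Lemma 2.** *The map $U\mapsto\mathsf T_T^UE\in L^2(\pi)$ extends holomorphically to the bounded complex functions with $\|\operatorname{Im}U\|_\infty<1/4$. The extension satisfies*

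$$
\|\mathsf T_T^UE\|_{L^2(\pi)}\le Ce^{2\|\operatorname{Re}U\|_\infty}.
$$

*Proof.* Let $\zeta\ne0$ with $|\arg\zeta|\le120^\circ$. On the complexification of $\mathcal H$, consider

$$
\mathfrak a(y,y')=\int\big(\zeta\,y\,\overline{y'}+\tau\,\nabla y\cdot\overline{\nabla y'}\big)e^{-U}d\pi .
$$

After multiplication by $e^{-i\arg\zeta/2}$, both $\zeta e^{-U}$ and $e^{-U}$ have arguments of magnitude at most $60^\circ$ plus $1/4$ radian. The cosine of this angle exceeds $1/4$. Therefore

$$
\operatorname{Re}\big(e^{-i\arg\zeta/2}\mathfrak a(y,y)\big)\ge\tfrac14e^{-\|\operatorname{Re}U\|_\infty}\int\big(|\zeta||y|^2+\tau|\nabla y|^2\big)d\pi .
$$

By the Lax–Milgram theorem, there is a unique $y_\zeta\in\mathcal H$ such that $\mathfrak a(y_\zeta,y')=\int E\,\overline{y'}e^{-U}d\pi$ for all $y'\in\mathcal H$. Taking $y'=y_\zeta$ and using $|E|\le1$ gives

$$
\|y_\zeta\|_{L^2(\pi)}\le4e^{2\|\operatorname{Re}U\|_\infty}/|\zeta| .
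$$

The form and the right-hand side depend holomorphically on $U$, and so does $y_\zeta$.

Let $\Gamma$ be the upward-oriented contour made of the rays $\arg\zeta=\pm120^\circ$, $|\zeta|\ge1/T$, and the arc $|\zeta|=1/T$ that crosses the positive axis. Define

$$
\mathsf T_T^UE=\frac1{2\pi i}\int_\Gamma e^{\zeta T}y_\zeta\,d\zeta .
$$

By scaling, $\int_\Gamma|e^{\zeta T}|\,|d\zeta|/|\zeta|$ is a finite constant independent of $T$. This proves the norm bound. It also shows that the integral converges locally uniformly in $U$, so it is holomorphic.

For real $U$, we have $y_\zeta=(\zeta+\mathsf L_U)^{-1}E$, where $\mathsf L_U\ge0$ is the self-adjoint operator of the Dirichlet form. By the spectral theorem, the integral equals $e^{-T\mathsf L_U}E$. The two definitions of $\mathsf T_T^UE$ thus agree. ∎

*Proof of Theorem 2.* By Lemma 2 and Assumption 3, $F$ is holomorphic, hence Fréchet differentiable, and $|F(U)|\le Ce^{H+2\|\operatorname{Re}U\|_\infty}$. For real $U$, the Markov property gives the better bound $|F(U)|\le1$.

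Let $U_0,U_1$ be real with supremum norms at most one, and put $q(\zeta)=F(U_0+\zeta U_1)$. The function $q(\zeta)e^{-\zeta^2}$ is holomorphic and bounded by $Ce^H$ on the strip $|\operatorname{Im}\zeta|\le1/5$. It is bounded by $1$ on the real axis. The three-lines theorem, applied to each half of the strip, gives

$$
|q(\zeta)e^{-\zeta^2}|\le(Ce^H)^{5|\operatorname{Im}\zeta|}.
$$

Thus $|q|\le C$ on the disk $|\zeta|\le1/(5(1+H))$. Cauchy's estimates give

$$
|q'(0)|\le C(1+H),\qquad|q''(0)|\le C(1+H)^2 .
$$

These bounds hold at every base point $U_0$ in the real unit ball. Taylor's theorem along the segment from $0$ to $U$ proves both claims when $\|U\|_\infty\le1$. When $\|U\|_\infty>1$, they follow from the linearity of $F'$ and from $|F|\le1$. ∎

### C. Proofs of Theorem 3, Proposition 1, and Corollary 1

**Lemma 3.** *Let $1\le k=|S|\le N/2$, and let $D_\varphi^{-S}$ be the optimal discriminator for $P_{-S}$. For every $\varphi$,*

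$$
0\le W_{-S}(\varphi)-W(\varphi)+\frac1{N-k}\sum_{j\in S}\ell_j(\varphi)\le\frac k{N-k}\operatorname*{osc}_i\big[f(D^{-S}_\varphi(x_i))-f(D_\varphi(x_i))\big].
$$

*Moreover, $\|W_{-S}-W\|_\infty\le2\lambda k/N$.*

*Proof.* We have $P_{-S}-P=\frac k{N-k}(P-P_S)$. Use each optimal discriminator as a competitor in the other problem. This gives

$$
\frac k{N-k}\int f(D_\varphi)\,d(P-P_S)\le W_{-S}(\varphi)-W(\varphi)\le\frac k{N-k}\int f(D^{-S}_\varphi)\,d(P-P_S).
$$

The left side equals $-\frac1{N-k}\sum_{j\in S}\ell_j(\varphi)$, and subtracting it proves the first claim. Both integrands have oscillation at most $\lambda$ on the instances, which proves the second. ∎

*Proof of Theorem 3.* Let $U=(W_{-S}-W)/\tau$. Lemma 3 gives $\|U\|_\infty\le2\lambda k/(\tau N)$. Theorem 2 then gives

$$
|\Delta E_{-S}|\le Cbk/N,\qquad|\Delta E_{-S}-F'(U)|\le C(bk/N)^2 .
$$

The weight vectors of $P$ and $P_{-S}$ have $\varepsilon=k/N$. By Theorem 1, the oscillation in Lemma 3 is at most $C\omega(k)$. Replacing $1/(N-k)$ by $1/N$ in the sum costs at most $2\lambda(k/N)^2$. Hence

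$$
\Big\|U+\frac1{\tau N}\sum_{j\in S}\ell_j\Big\|_\infty\le\frac{Ck}{\tau N}\Big(\omega(k)+\frac kN\Big).
$$

Apply the linear functional $F'$, whose norm is at most $C_0(1+H)$. Since $b\ge1$, this proves (5). The bounds on the scores follow from (4), $\|\ell_j\|_\infty\le\lambda$, and $\|\ell_i-\ell_j\|_\infty\le|x_i-x_j|$. ∎

*Proof of Proposition 1.* (a) Invariance of $e^{-U}\pi$ gives $\int(\mathsf T^U_TE)e^{-U}d\pi=\int Ee^{-U}d\pi$. Lemma 2 allows us to differentiate this identity at zero. When $\mu=\pi$, the result is

$$
F'(U)=-\int U\,(E-\mathsf T_T^0E)\,d\pi=-\tfrac12\,\mathbb E\big[(U(\varphi_T)-U(\varphi_0))(E(\varphi_T)-E(\varphi_0))\big], \tag{13}
$$

where the second equality uses the symmetry of $\mathsf T_T^0$. Taking $U=\ell_j$ proves (7). Each sample in (7) is bounded by $2\lambda/(\tau N)$. Hoeffding's inequality and a union bound over $j$ complete the proof.

(b) The function $U=-\eta\ell_j/\tau$ satisfies $(1+H)\|U\|_\infty\le\xi$ and $F'(U)=\eta NI_j$. By Theorem 2,

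$$
|F(U)-F(0)-\eta NI_j|\le C_0\xi^2 .
$$

By Hoeffding's inequality, all $n_\xi+1$ expectations are estimated within $C\xi^2$ with probability at least $1-\delta$. Division by $\eta N$ gives error at most $C\xi b/N$ on the net. Inequality (6) extends this bound to all instances. ∎

*Proof of Corollary 1.* The right side of (5) increases with $k$. Every set with $|S|\le k$ therefore satisfies

$$
\Big|\Delta E_{-S}-\sum_{j\in S}\hat I_j\Big|\le C\frac{bk}N\Big(\omega(k)+\frac{bk}N+\xi\Big).
$$

Apply this inequality to $\hat S_k$ and to an optimal set, and use the minimality of $\hat S_k$. ∎

### D. Proof of Theorem 4

Throughout, $1\le k=o(N)$, and constants may depend on $d$, $\tau$, and $T$. All error terms are uniform over $j$ and over sets with $|S|=k$. Let $y_j$ be the first coordinate of $x_j$ minus $\frac12$, and let $y_S$ be the average of $y_j$ over $S$. Write $\chi(\varphi)=\mathbf 1\{\varphi>0\}$.

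**The response functional.** Since $W$ is 1-Lipschitz in $\varphi$, the density of $\pi$ is bounded above and below uniformly in $N$. By (13), $F'$ vanishes on constants and $|F'(U)|\le C\int_{-1}^1|U|\,d\varphi$.

Put $\kappa_N=-F'(\chi)/\tau$. Both $\chi$ and $E$ are nondecreasing, so (13) gives

$$
\frac1{2\tau}\ge\kappa_N\ge\frac1{8\tau}\Pr\big(\varphi_0\le0,\ \varphi_T\ge\tfrac12\big).
$$

The drift in (3) has magnitude at most one. By Girsanov's theorem, this probability is bounded below uniformly in $N$. We set $c_N=\kappa_N/4$.

**The case $\varphi\le0$.** Here $Q_\varphi$ is the uniform distribution $Q_0$ on $Z$. The nearest-instance map sends $Q_0$ to $P$, so $-\min_i|\cdot-x_i|$ attains the maximum in (1). It vanishes at all instances, and hence $\ell_j(\varphi)=0$.

The difference $W_{-S}-W$ takes a constant value $\beta_S$ on $\varphi\le0$. Testing $W_1(P_{-S},Q_0)$ against the first coordinate, and using $W_1(P,Q_0)\le\sqrt d\,N^{-1/d}$, gives the first bound below. The triangle inequality gives the second:

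$$
\beta_S\ge\frac kN|y_S|-\sqrt d\,N^{-1/d},\qquad|\beta_S|\le\frac k{N-k}W_1(P,P_S). \tag{14}
$$

**The case $\varphi>0$.** As $N\to\infty$, both $P$ and $P_{-S}$ converge to $Q_0$ in $W_1$, uniformly in $S$. Normalize their optimal discriminators to vanish at the origin. Every locally uniform subsequential limit $D$ is optimal for the pair $(Q_0,Q_\varphi)$, whose distance is $\varphi$. Therefore $D(x)-D(x+\varphi v)=\varphi$ for all $x\in Z$. For $x,x'\in Z$, it follows that

$$
D(x')\le D(x)-\varphi+|x'-x-\varphi v|\le D(x)-v\cdot(x'-x)+\frac{|x'-x|^2}{2\varphi}.
$$

Thus $D(x)+v\cdot x$ is constant on $Z$. By the Arzelà–Ascoli theorem, the discriminators converge on $Z$ to $-v\cdot x$, uniformly in $S$. With Lemma 3, this gives, for each fixed $\varphi>0$,

$$
\ell_j(\varphi)=-\frac{y_j}2+o(1),\qquad W_{-S}(\varphi)-W(\varphi)=\frac kN\Big(\frac{y_S}2+o(1)\Big).
$$

Both $o(1)$ terms are bounded uniformly in $\varphi$.

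**Scores and influences.** Combine the two cases, using dominated convergence for $F'$ and the second bound of Theorem 2. We obtain

$$
I_j=-\frac{\kappa_Ny_j}{2N}+o\Big(\frac1N\Big),\qquad \Delta E_{-S}=\kappa_N\Big(\beta_S-\frac kN\,\frac{y_S}2\Big)+o\Big(\frac kN\Big). \tag{15}
$$

For each fixed $a>0$, a positive fraction of the instances have $y_j>\frac12-a$. Since $k=o(N)$, the first identity shows that $\hat S_k$ eventually has exactly $k$ elements, all with $y_j=\frac12-o(1)$. In particular,

$$
\sum_{j\in\hat S_k}I_j=-(c_N+o(1))\,k/N .
$$

Part (a) now follows from Theorem 3.

In the regime of (b), we have $N^{-1/d}=o(k/N)$. Equations (14) and (15) give, for every $S$ with $|S|=k$,

$$
\Delta E_{-S}\ge\kappa_N\frac kN\Big(|y_S|-\frac{y_S}2-o(1)\Big). \tag{16}
$$

Substituting $y_{\hat S_k}=\frac12-o(1)$ proves (b).

For (c), we compare two random sets of size $k$. The first, $S_1$, is uniformly distributed. Since $k\to\infty$, the law of large numbers for sampling without replacement, applied to fixed finite partitions of $Z$, gives $\mathbb E\,W_1(P,P_{S_1})\to0$. We also have $|y_S|\le W_1(P,P_S)$. Hence (14) and (15) give

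$$
\mathbb E\,\Delta E_{-S_1}=o(k/N).
$$

For the second set, order the instances by $y_j$ and let $S_2$ be a uniformly random cyclic interval of length $k$. Then $y_{S_2}$ converges in law to the uniform distribution on $[-\frac12,\frac12]$. By (16),

$$
\mathbb E\,\Delta E_{-S_2}\ge(c_N-o(1))\,k/N .
$$

Each instance belongs to each of the two sets with probability $k/N$. Thus $\sum_{j\in S}a_j$ has the same expectation for $S_1$ and $S_2$, whatever the numbers $a_j$ are. Its largest error is at least half the difference between the two expected influences, which proves (c). ∎
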